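# Tight High Probability Bounds for Unclipped Stochastic Gradient Descent on Bounded Smooth Objectives with Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the gradient noise has only finitely many moments, stochastic gradient descent (SGD) without clipping can need a number of iterations polynomial in $1/\delta$, where $\delta$ is the failure probability. We show that this cannot happen on a bounded smooth objective, and we find the correct order of the cost. Suppose the objective is $L$-smooth with range of length at most $B$, the noise is conditionally centered with scale $K$, and $n=BLK^2/\epsilon^4$. For small $\epsilon$ and every $\delta\le1/2$, the number of iterations needed to visit a point with gradient norm at most $\epsilon$ has order $n^{p/(2p-2)}\log(1/\delta)$ under a $p$th moment bound with $1<p\le2$. It has order $n+n^{1-1/(2\theta)}\log(1/\delta)$ under sub-Weibull noise with tail weight $\theta>1$, and the formula behind this case also covers higher moments and lognormal-type tails. A constant step-size attains these bounds. The matching lower bounds hold for every rule that picks the step-size before seeing the current stochastic gradient, against noise that may depend on the past. The hard objective is the least squares loss of a single sine neuron. For smooth objectives with $|f(x)-f(y)|\le B+\gamma\|x-y\|$, the cost remains linear in $\log(1/\delta)$ at every accuracy $\epsilon>\gamma$. For non-increasing step-sizes, this can fail at every $\epsilon<\gamma$.

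## 1. Introduction

A guarantee for one run of SGD should degrade slowly as the failure probability $\delta$ shrinks. Madden, Dall'Anese, and Becker (2024) asked how heavy the gradient noise can be before logarithmic dependence on $1/\delta$ is lost. For smooth Lipschitz objectives and sub-Weibull noise with tail weight $\theta>1$, they bound a weighted average of the squared gradient norms by

$$O\left(\frac{\log(T)\log(1/\delta)^{2\theta}+\log(T/\delta)^{\theta-1}\log(1/\delta)}{\sqrt T}\right).$$

Li and Liu (2022) weaken the Lipschitz assumption. Tong et al. (2026) allow lognormal-type tails, at the price of a factor that grows faster than any power of $\log(1/\delta)$.

With finitely many moments, the known results are negative. Sadiev et al. (2023) rule out logarithmic dependence under bounded variance. The bounds of Wu (2026) for $p>2$ moments contain a necessary polynomial term. For $p\in(1,2]$, Fatkhullin et al. (2026) find the fixed-confidence complexity of SGD. They also prove a lower bound with a factor $\delta^{-1/(p-1)}$ for deterministic non-increasing step-sizes. Logarithmic dependence is usually recovered by clipping or normalizing (Cutkosky and Mehta, 2021; Sadiev et al., 2023).

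These negative results use objectives on which one large error can carry the iterate very far uphill. Madden et al. justify their Lipschitz assumption with a different kind of objective. Their Lemma 1 concerns the least squares loss of a two layer network with a bounded activation and a fixed outer layer, and such a loss is *bounded*. So we ask: **On a bounded smooth objective, what does the tail of the noise cost SGD, if the step-sizes are chosen as well as possible?**

First, the tail does not change the form of the dependence on $\delta$. **For bounded smooth objectives, plain SGD has an error bound linear in $\log(1/\delta)$ under any conditionally centered noise with a bounded $p$th moment, $p>1$** (Theorem 2). With the step-sizes of Madden et al. and only finite variance, the display above improves to $O((\log T+\log(1/\delta))/\sqrt T)$.

Second, the tail does change the coefficient of $\log(1/\delta)$. **We determine the iteration complexity up to constant factors, over all step-size rules that do not see the current stochastic gradient, for small $\epsilon$ and all $\delta\le 1/2$** (Theorem 8). Let $L$ be the smoothness constant, $B$ the length of the range of $f$, $K$ the noise scale, and $n=BLK^2/\epsilon^4$.

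| Conditional assumption on $X=\Vert e_t\Vert/K$ | Order of iterations to visit $\Vert\nabla f\Vert\le\epsilon$ w.p. $\ge1-\delta$ |
|---|---|
| $\mathbb E X^p\le1$, $1<p<2$ | $n^{p/(2p-2)}\log(1/\delta)$ |
| $\mathbb E X^2\le1$ | $n\log(1/\delta)$ |
| $\mathbb E X^p\le1$, $p>2$ | $n+n\log(1/\delta)/\log n$ |
| $\mathbb E\exp(\log^\beta(1+X))\le2$, $\beta>1$ | $n+n\log(1/\delta)/\log^\beta n$ |
| $\mathbb E\exp(X^{1/\theta})\le2$, $\theta>1$ | $n+n^{1-1/(2\theta)}\log(1/\delta)$ |

The last three rows are cases of one formula, $n+n\log(1/\delta)/\psi(\sqrt n)$, for noise with $\mathbb E e^{\psi(X)}\le2$. To see why, take the natural step-size $\epsilon^2/(LK^2)$. Descending the whole range at gradient norm $\epsilon$ takes $n$ iterations. An error of size $K\sqrt n$ can undo such a descent, and a larger error can do no more. Stalling SGD for $T$ iterations therefore takes about $T/n$ large errors, each of probability about $e^{-\psi(\sqrt n)}$.

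The main work is to show that no step-size rule escapes this. **The lower bounds hold on the loss of one sine neuron, a network covered by Lemma 1 of Madden et al.** (Theorems 6 and 7). The network does not depend on the rule, on $T$, or on $\delta$. The rule may know the network, and its step-sizes may be random, adaptive, non-monotone, and arbitrarily large. Even at fixed confidence, this widens the class of step-sizes covered by the lower bound of Fatkhullin et al.

Third, we locate where the phenomenon ends. **If $f$ is smooth and $|f(x)-f(y)|\le B+\gamma\|x-y\|$, then a small constant step-size gives an exponentially small failure probability at every accuracy $\epsilon>\gamma$, for any uniformly integrable centered noise** (Theorem 10). For non-increasing step-sizes, the threshold $\gamma$ cannot be lowered.

**Earlier ideas used.** That a bounded potential forces exponential moments is the principle behind the lemma of Khas'minskii (1959). Using noise to raise the objective without enlarging the gradient goes back to Drori and Shamir (2020). The one-jump example in Section 7 is of the kind used by Sadiev et al. (2023) and Fatkhullin et al. (2026). Bounded objectives have been assumed in analyses of *clipped* adaptive methods (Chezhegov et al., 2025). We know of no earlier use of boundedness to get logarithmic confidence for unclipped non-convex SGD under heavy tails.

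**Scope of the assumptions.** Our bounds involve the range $B$, which may be much larger than the initial gap $f(x_0)-\inf f$. As in Madden et al., the noise is constrained only conditionally on the past, and the lower bounds use this freedom. They concern the iterates of SGD, so they do not apply to clipping or to averages of iterates.

**Organization.** Section 2 fixes the model and Section 3 proves the upper bounds. Section 4 builds the hard network, which Section 5 uses for the lower bounds. Section 6 combines the two, and Section 7 treats unbounded objectives.

**Notation.** The norm is Euclidean and logarithms are natural. We write $e_t$ for the noise and $e$ for Euler's number. We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on the noise class, that is, on $p$ or $\psi$.

## 2. Preliminaries

We study the iteration

$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)-e_t\big),\qquad t\ge0,$$

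from a deterministic $x_0\in\mathbb R^d$, and we put $G_t=\|\nabla f(x_t)\|$.

### 2.1 Optimization

The objective $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Hence

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \tfrac L2\|y-x\|^2.$$

For $B>0$ and $\gamma\ge0$, we say $f$ has *$(B,\gamma)$-growth* if

$$|f(y)-f(x)|\le B+\gamma\|y-x\|\qquad\text{for all }x,y.$$

The case $\gamma=0$ says that the range of $f$ has length at most $B$.

### 2.2 Probability

Let $(\mathcal F_t)_{t\ge-1}$ be a filtration and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The noise $e_t$ is $\mathcal F_t$-measurable and conditionally integrable, with $\mathbb E_te_t=0$. The step-size $\eta_t\ge0$ is $\mathcal F_{t-1}$-measurable.

A *step-size rule* computes $\eta_t$ from an $\mathcal F_{-1}$-measurable random seed, the iterates $x_0,\dots,x_t$, and the stochastic gradients before time $t$. The conditional law of $e_t$ may depend on the past, and hence on $\eta_t$.

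We use Ville's inequality: a non-negative supermartingale $(S_t)$ with deterministic $S_0>0$ satisfies $P(\sup_tS_t\ge S_0/\delta)\le\delta$.

### 2.3 Heavy-tailed Noise

We consider two kinds of noise with scale $K>0$. The first is

$$\mathbb E_t\|e_t\|^p\le K^p,\qquad p\in(1,2].\tag{M$_p$}$$

The second is

$$\mathbb E_t\exp\big(\psi(\|e_t\|/K)\big)\le2,\tag{O$_\psi$}$$

where $\psi$ is admissible in the following sense.

**Definition 1.** A continuous non-decreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ is *admissible* if there are constants $A\ge1$, $\nu>2$, and $\theta>1$ such that

$$s^\nu\le Ae^{\psi(s)}\quad(s\ge0),\qquad\qquad \psi(rs)\le Ar^{1/\theta}\psi(s)\quad(r,s\ge1).$$

The choice $\psi(s)=s^{1/\theta}$ gives sub-Weibull noise. The choice $\log^\beta(1+s)$ with $\beta>1$ gives the class studied by Tong et al. (2026). The choice $\log(1+s^p)$ with $p>2$ gives a $p$th moment bound. All three are admissible. For the last two, use $\log(1+rs)\le(1+\log_2r)\log(1+s)$ for $r,s\ge1$.

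## 3. Non-convex Convergence

The upper bounds come from exponentiating a bounded potential.

**Theorem 2.** *Let $f$ be $L$-smooth with $(B,\gamma)$-growth, let $\eta_t\le1/L$ for all $t$, and let $\delta\in(0,1)$. Put $R_t=\eta_t\|e_t\|\sqrt{L/B}$.*

*(a) With probability at least $1-\delta$, for all $T$,*

$$\sum_{t<T}\eta_t\Big[\Big(1-\frac{L\eta_t}2\Big)G_t^2-\gamma G_t\Big]\le B\log(e/\delta)+10B\sum_{t<T}\mathbb E_t\min\{R_t,R_t^2\}.$$

*In particular, under (M$_p$),*

$$\sum_{t<T}\eta_tG_t^2\le4\gamma^2\sum_{t<T}\eta_t+4B\log(e/\delta)+40B\sum_{t<T}\big(\eta_tK\sqrt{L/B}\big)^p.\tag{1}$$

*(b) Assume (O$_\psi$). Suppose $\eta_t\le\bar\eta$ for a constant $\bar\eta>0$ such that $\rho:=\bar\eta K\sqrt{L/B}\le1$. There is $C\ge1$, depending only on $\psi$, such that with probability at least $1-\delta$, for all $T$,*

$$\sum_{t<T}\eta_tG_t^2\le9\gamma^2\sum_{t<T}\eta_t+C\Big(B+LK^2\sum_{t<T}\eta_t^2+\Big[\frac B{\psi(1/\rho)}+\bar\eta K^2\Big]\log(1/\delta)\Big).\tag{2}$$

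*Proof.* **A bounded potential.** Let

$$h(x)=\sup_{\zeta\in\mathbb R^d}\{f(x+\zeta)-\gamma\|\zeta\|\},\qquad V=f-h.$$

The growth condition gives $f\le h\le f+B$, so $-B\le V\le0$. Writing $h(x)=\sup_y\{f(y)-\gamma\|y-x\|\}$ shows that $h$ is $\gamma$-Lipschitz.

The function $h+\frac L2\|\cdot\|^2$ is a finite supremum of convex functions, in the sense that it is finite everywhere, so it has a subgradient at every point. Thus for each $z$ there is a vector $s$ with

$$h(y)\ge h(z)+\langle s,y-z\rangle-\tfrac L2\|y-z\|^2\qquad\text{for all }y.$$

The Lipschitz property forces $\|s\|\le\gamma$. With $w=\nabla f(z)-s$, we obtain

$$V(y)\le V(z)+\langle w,y-z\rangle+L\|y-z\|^2\qquad\text{for all }y.\tag{3}$$

Taking $y=z-w/(2L)$ gives $\|w\|^2\le4LB$.

**One step.** Condition on $\mathcal F_{t-1}$, and drop the subscript $t$ from $\eta_t$, $G_t$, and $R_t$. Let $z=x_t-\eta\nabla f(x_t)$, and let $w$ be as in (3). Smoothness of $f$ and the Lipschitz property of $h$ give

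$$V(z)\le V(x_t)-\eta\big[(1-L\eta/2)G^2-\gamma G\big],\qquad \|w\|\le2G+\gamma.\tag{4}$$

The bracket is at least $G^2/4-\gamma^2$.

Put $Y=\eta\langle w,e_t\rangle/B$, so that $\mathbb E_tY=0$ and $|Y|\le2R$. Since $x_{t+1}=z+\eta e_t$, Eq. (3) and the boundedness of $V$ give

$$\frac{V(x_{t+1})-V(z)}B\le D:=\min\{1,Y+R^2\}.$$

We also have

$$|D|\le|Y|+\min\{1,R^2\},\qquad D\le3\min\{1,R\}.$$

**Part (a).** If $R\le1$, then $|D|\le3R$. The inequality $e^u\le1+u+u^2$, valid for $u\le1$, then gives $e^D\le1+Y+10R^2$. If $R>1$, then $e^D\le e\le1+Y+4R$. Hence

$$\mathbb E_te^D\le\exp\big(10\,\mathbb E_t\min\{R,R^2\}\big).$$

Together with (4), this shows that

$$\exp\Big(\frac{V(x_T)}B+\frac1B\sum_{t<T}\eta_t\big[(1-L\eta_t/2)G_t^2-\gamma G_t\big]-10\sum_{t<T}\mathbb E_t\min\{R_t,R_t^2\}\Big)$$

is a supermartingale in $T$. Ville's inequality and $V(x_0)-V(x_T)\le B$ prove the first claim. Eq. (1) follows from $\min\{R,R^2\}\le R^p$.

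**Part (b).** Here we can afford a larger exponent. Define

$$C_0=A(2+e^{\psi(1)}),\qquad c=\min\Big\{\frac{1-2/\nu}{4A},\frac1{64C_0}\Big\},\qquad\Lambda=c\min\Big\{\psi(1/\rho),\frac B{\bar\eta K^2}\Big\}.$$

Let $X=\|e_t\|/K$, $X_1=\max\{X,1\}$, and $H=\Lambda\min\{1,R\}$. We claim that

$$H\le cA\psi(X_1).$$

If $X_1\ge1/\rho$, this follows from $H\le\Lambda\le c\psi(1/\rho)$. Otherwise admissibility gives $\psi(1/\rho)\le A\psi(X_1)/(\rho X_1)$, and the claim follows from $R\le\rho X_1$. Consequently,

$$\mathbb E_t\big[X^2e^{4H}\big]\le\mathbb E_t\big[Ae^{(2/\nu)\psi(X_1)}e^{(1-2/\nu)\psi(X_1)}\big]\le C_0.$$

Apply $e^u\le1+u+\frac{u^2}2e^{\max\{u,0\}}$ to $u=\Lambda D$. We have $\Lambda D\le3H$ and $\Lambda^2\min\{1,R^2\}^2\le\Lambda R^2H\le\Lambda R^2e^H$, so

$$e^{\Lambda D}\le1+\Lambda Y+(\Lambda^2Y^2+2\Lambda R^2)e^{4H}.$$

Now $Y^2\le\eta^2K^2\|w\|^2X^2/B^2$ and $R^2=\eta^2K^2LX^2/B$. Using $\Lambda\eta K^2\le cB$, we get

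$$\log\mathbb E_te^{\Lambda D}\le\frac\Lambda B\Big(\frac{\eta\|w\|^2}{64}+2C_0LK^2\eta^2\Big).$$

Since $\|w\|^2\le8G^2+2\gamma^2$, Eq. (4) shows that

$$\exp\bigg(\frac\Lambda B\Big[V(x_T)+\sum_{t<T}\Big(\frac{\eta_tG_t^2}8-\frac{33}{32}\gamma^2\eta_t-2C_0LK^2\eta_t^2\Big)\Big]\bigg)$$

is a supermartingale. Ville's inequality gives (2). ∎

**Remark 3.** Take $\gamma=0$, $p=2$, and $\eta_t=c/\sqrt{t+1}$ with $c\le1/L$. Then (1) reads

$$\frac1{\sqrt T}\sum_{t<T}\frac{G_t^2}{\sqrt{t+1}}\le\frac{4B\log(e/\delta)}{c\sqrt T}+\frac{40cLK^2(1+\log T)}{\sqrt T}.$$

The left side is the quantity bounded in Section 5 of Madden et al. Sub-Weibull noise has finite variance, so on their bounded networks the powers $2\theta$ and $\theta-1$ can both be removed.

## 4. Neural Network Example

Fix $\epsilon>0$ with $\epsilon^2\le BL/8$, and recall that $n=BLK^2/\epsilon^4$. For an integer $M\ge1$ and $x=(u,v)\in\mathbb R^M\times\mathbb R^M$, define

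$$f_M(u,v)=\frac B{2M}\sum_{i=1}^M\big(1-\cos(\alpha u_i)\cos(\omega v_i)\big),\qquad\alpha=\frac{4\epsilon\sqrt M}B,\quad\omega=\sqrt{\frac{2LM}B}.$$

Since $1-\cos s\cos t=\sin^2\frac{s+t}2+\sin^2\frac{s-t}2$, we have

$$f_M(x)=\tfrac12\big\|\sqrt{B/M}\,\sin(\mathsf X^\top x)\big\|^2$$

for a matrix $\mathsf X$ with $2M$ columns. So $f_M$ is the least squares loss of one sine neuron with fixed output weight, on $2M$ data points with zero labels.

**Lemma 4.** *The function $f_M$ is $L$-smooth and takes values in $[0,B]$.*

*Proof.* The range is clear. The Hessian is block diagonal. With $a_\pm=(\alpha,\pm\omega)$, its $i$th block is

$$\frac B{4M}\big[\cos(\alpha u_i+\omega v_i)\,a_+a_+^\top+\cos(\alpha u_i-\omega v_i)\,a_-a_-^\top\big].$$

In the semidefinite order, this lies between $\pm\frac B{2M}\operatorname{diag}(\alpha^2,\omega^2)=\pm\operatorname{diag}(8\epsilon^2/B,\,L)$. ∎

Define the *heights* $y_i\in[-\pi/2,\pi/2]$ by

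$$\sin y_i=-\cos(\alpha u_i)\cos(\omega v_i).$$

Call $x$ *good* if $\omega v_i\in\pi\mathbb Z$ and $|y_i|\le1$ for all $i$. We start SGD at $u_i=\pi/(2\alpha)$ and $v=0$, where all heights are zero. It is convenient to rescale the step-size as

$$a=8\epsilon^2\eta/B.$$

**Lemma 5.** *Let $x$ be good, and take one SGD step from $x$ with rescaled step-size $a$.*

1. *We have $\|\nabla f_M(x)\|>\epsilon$.*
2. *(Drift.) If $a\le1/2$ and there is no noise, then $v$ is unchanged and $y_i$ becomes $y_i'=y_i-a\cos y_i\in[y_i-a,y_i]$.*
3. *(Flip.) If $0<a\le1/2$, then for every $I\subseteq\{1,\dots,M\}$ there is a centered noise vector of norm at most*
$$\frac{18K}{a\sqrt n}\sqrt{\frac{|I|}M}$$
*that keeps $\omega v\in\pi\mathbb Z^M$ and makes the new heights $-y_i'$ for $i\in I$ and $y_i'$ for $i\notin I$.*
4. *(Reset.) If $a>1/2$, there is a centered noise vector of norm at most $4\pi\epsilon$ that leaves $v$ unchanged and makes all new heights zero.*

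*Proof.* At a good point the gradient in $v$ vanishes, and $|\partial f_M/\partial u_i|=\frac{B\alpha}{2M}\cos y_i$. Thus

$$\|\nabla f_M\|^2=\frac{4\epsilon^2}M\sum_i\cos^2y_i,$$

and the first claim follows from $\cos1>1/2$.

With $v$ fixed and $|y_i|<\pi/2$, the height $y_i$ is an affine function of $\alpha u_i$ with slope $\pm1$. Also $f_M=\frac B{2M}\sum_i(1+\sin y_i)$. A gradient step therefore lowers $y_i$ by $\eta\frac{B\alpha^2}{2M}\cos y_i=a\cos y_i$. The result is at least $-3/2>-\pi/2$, so the affine description remains valid throughout the step.

For a flip, take noise $\pm\frac\pi{\omega\eta}(0,\mathbf 1_I)$ with a fair random sign. Either sign negates $\cos(\omega v_i)$ for $i\in I$. The norm is $4\sqrt2\,\pi K\sqrt{|I|/M}/(a\sqrt n)$, and $4\sqrt2\,\pi<18$.

For a reset, take the gradient step and then round each $\alpha u_i$, at random and without bias, to a neighboring point of $\pi/2+\pi\mathbb Z$. This requires noise of norm at most $\pi\sqrt M/(\alpha\eta)=2\pi\epsilon/a\le4\pi\epsilon$. ∎

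## 5. Lower Bounds

In both theorems below, the noise flips heights that have drifted below zero. The difficulty is that the rule may change its step-size at any moment in response to what it has seen.

**Theorem 6.** *Let $p\in(1,2]$, $\epsilon^2\le BL/8$, and $4\pi\epsilon\le K$. Suppose that*

$$\kappa:=\Big(\frac{36\pi}{\sin(\pi/p)\sqrt n}\Big)^{p/(p-1)}\le1.$$

*For every step-size rule there is noise satisfying (M$_p$) such that SGD on $f_1:\mathbb R^2\to\mathbb R$ has*

$$P\Big(\min_{t\le T}G_t>\epsilon\Big)\ge(1-\kappa)^T\qquad\text{for all }T.$$

*Proof.* **The noise.** Call a point *alive* if it is good and its height exceeds $-1/2$. At a point that is not alive, use no noise. At an alive point with height $y$, proceed as follows.

- If $a>1/2$, reset.
- If $a\le1/2$ and $y'\ge0$, use no noise.
- If $a\le1/2$ and $y'<0$, flip with probability $q=\min\{1,(a\sqrt n/18)^p\}$, and otherwise use no noise.

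By Lemma 5, this noise satisfies (M$_p$). From an alive point we have $y'>-1$ whenever $a\le1/2$, so the next point is always good.

**A test function.** Let $c_p=\sin(\pi/p)/(2\pi)$. By the beta integral,

$$s\longmapsto-\frac12+c_p\int_0^s\frac{dr}{r^{1-1/p}(1-r)^{1/p}}$$

is an increasing bijection from $[0,1]$ onto $[-1/2,0]$. Let $\varphi$ be its inverse, extended by $0$ on the left and by $1$ on the right. We claim that, from an alive point,

$$\mathbb E_t\,\varphi(\text{new height})\ge(1-\kappa)\varphi(y).\tag{5}$$

The left side equals $1$ after a reset, when $y'\ge0$, and when $q=1$. In the remaining case, put $\varphi_0=\varphi(y)$ and $\varphi_1=\varphi(y')\le\varphi_0$. The left side is then $\varphi_1+q(1-\varphi_1)$, so we may assume $\varphi_1<\varphi_0$. We have

$$a\ge y-y'\ge c_p\int_{\varphi_1}^{\varphi_0}\frac{dr}{r^{1-1/p}(1-r)^{1/p}}\ge\frac{c_p(\varphi_0-\varphi_1)}{\varphi_0^{1-1/p}(1-\varphi_1)^{1/p}}.$$

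The definitions of $q$ and $\kappa$ give $a/c_p=\kappa^{1-1/p}q^{1/p}$. By the weighted arithmetic–geometric mean inequality,

$$\varphi_0-\varphi_1\le(\kappa\varphi_0)^{1-1/p}\big(q(1-\varphi_1)\big)^{1/p}\le\kappa\varphi_0+q(1-\varphi_1).$$

This is (5).

**Conclusion.** Let $\Phi_t$ be $\varphi$ of the height of $x_t$ if $x_0,\dots,x_t$ are all alive, and let $\Phi_t=0$ otherwise. Then $\Phi_0=1$, and (5) gives $\mathbb E_t\Phi_{t+1}\ge(1-\kappa)\Phi_t$. Hence

$$P(x_0,\dots,x_T\text{ are alive})\ge\mathbb E\Phi_T\ge(1-\kappa)^T.$$

Alive points have gradient norm greater than $\epsilon$. ∎

For a constant step-size, this noise depends only on the current iterate and fresh randomness. It is then an ordinary stochastic gradient oracle.

Lighter tails call for a second mechanism. A step-size moderately larger than $\epsilon^2/(LK^2)$ descends quickly, yet a full flip at that step-size is too improbable to keep up. We use many coordinates, so that *bounded* noise can flip a fraction of them at each such step.

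**Theorem 7.** *Let $\psi$ be admissible. There are $c,C>0$, depending only on $\psi$, such that the following holds whenever $\epsilon\le c\min\{K,\sqrt{BL}\}$. There is $M\le n$ such that, for every step-size rule, some noise satisfying (O$_\psi$) makes SGD on $f_M$ obey*

$$P\Big(\min_{t\le T}G_t>\epsilon\Big)\ge\exp\Big(-\frac{C\psi(\sqrt n)\,T}n\Big)\qquad\text{for all }T.$$

*For $T\le cn$, this probability equals one.*

*Proof.* Choose $s_0\in(0,1]$ with $\psi(s_0)\le\log2$. Any centered noise of norm at most $s_0K$ then satisfies (O$_\psi$). With $A$ and $\theta$ from Definition 1, set

$$b=\frac{2592}{s_0^2n},\qquad M=\lceil1/b\rceil,\qquad J=\Big\lfloor\frac{\theta-1}{4\theta b}\Big\rfloor,\qquad b_j=b\min\{1,(J/j)^\theta\}.$$

Note that $n\ge c^{-4}$. For small enough $c$, we therefore have $\epsilon^2\le BL/8$, $4\pi\epsilon\le s_0K$, $M\le n$, and $J\ge cn\ge1$. In particular $b\le1/4$. Moreover,

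$$\sum_{j\ge1}b_j\le b\Big(J+\frac J{\theta-1}\Big)\le\frac14.\tag{6}$$

**The noise.** There are three kinds of step.

- *Huge steps*, $a>1/2$. Reset.
- *Large steps*, $b\le a\le1/2$. Inspect the next $m=\min\{M,\lceil4aM\rceil\}$ indices in cyclic order, continuing from where the previous large step stopped. Flip the inspected indices that have $y_i'<0$.
- *Small steps*, $a<b$. Let $j$ count the small steps since the last attempt, or since the start, including the present step. If $a\le b_j$, use no noise. If $a>b_j$, make an *attempt*, which succeeds with probability
$$q=\exp\big(-A\psi(\sqrt n)\,j/J\big).$$
On success, flip all indices with $y_i'<0$. On failure, use no noise from then on and make no more attempts.

Since $b_j=b$ for $j\le J$, an attempt requires $j>J$.

**The tail condition.** A reset has norm at most $s_0K$. In a large step, $4aM\ge1$, so $m\le8aM$. By Lemma 5,

$$\|e_t\|^2\le\frac{324K^2\cdot8a}{a^2n}\le\frac{2592K^2}{bn}=s_0^2K^2.$$

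In a successful attempt,

$$\frac{\|e_t\|}K\le\frac{18}{b_j\sqrt n}\le\sqrt n\,(j/J)^\theta.$$

Admissibility then gives $\psi(\|e_t\|/K)\le A\psi(\sqrt n)j/J=\log(1/q)$. Thus $\mathbb E_te^{\psi(\|e_t\|/K)}\le1+q\cdot q^{-1}=2$. In every case the noise is centered.

**The iterates are good until an attempt fails.** We argue by induction on time. Say that index $i$ is *refreshed* at the start, at a reset, at a successful attempt, and whenever it is inspected. Right after a refresh, $y_i\ge0$.

Consider the steps after the latest refresh of $i$ and before the present step. None of them is huge, and none is an attempt.

- The large ones inspect fewer than $M$ indices in total, since otherwise they would have inspected $i$. Each inspects at least $4aM$ indices. So their values of $a$ sum to less than $1/4$.
- The small ones have distinct counters $j$ and satisfy $a\le b_j$. By (6), their values of $a$ sum to at most $1/4$.

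Therefore $y_i\ge-1/2$ before the present step. If that step is huge, all heights become zero. Otherwise $a\le1/2$, so $y_i'\in[-1,1]$, and the new height $\pm y_i'$ also lies in $[-1,1]$.

**The probability that no attempt fails.** Let $W_T$ be the product of $\mathbf 1\{\text{success}\}/q$ over the attempts made in the first $T$ steps. The decision to make an attempt at time $t$, and the value of $q$, are $\mathcal F_{t-1}$-measurable. So $(W_T)$ is a martingale with mean one.

Different attempts count disjoint sets of steps, so their counters sum to at most $T$. Hence

$$1=\mathbb EW_T\le\exp\big(A\psi(\sqrt n)\,T/J\big)\;P(\text{no attempt fails in the first }T\text{ steps}).$$

Since $J\ge cn$, this proves the bound. If $T\le J$, no attempt is made at all. ∎

## 6. Iteration Complexity

Fix $B$, $L$, $K$, and a noise class. Let $T^\star(\epsilon,\delta)$ be the least $T\ge1$ for which some step-size rule guarantees

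$$P\Big(\min_{t<T}G_t>\epsilon\Big)\le\delta.$$

The guarantee must hold in every dimension, for every $L$-smooth $f$ with range of length at most $B$, every $x_0$, and every noise in the class.

**Theorem 8.** *Let $\delta\in(0,1/2]$ and $\epsilon\le c\min\{K,\sqrt{BL}\}$, where $c>0$ is a small constant depending only on $p$ or $\psi$.*

*(a) Under (M$_p$),*

$$T^\star(\epsilon,\delta)\asymp n^{p/(2p-2)}\log(1/\delta).$$

*(b) Under (O$_\psi$), if in addition $\psi(\sqrt n)\le BL/\epsilon^2$, then*

$$T^\star(\epsilon,\delta)\asymp n+\frac{n\log(1/\delta)}{\psi(\sqrt n)}.$$

*This additional condition does not involve $\delta$, and it holds for all sufficiently small $\epsilon$.*

*In both parts, the upper bound is attained by a constant step-size that does not depend on $\delta$ or $T$. It holds for the stronger criterion $\frac1T\sum_{t<T}G_t^2\le\epsilon^2$, and for all $L$-smooth objectives with $(B,\epsilon/6)$-growth.*

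*Proof.* **Lower bounds.** For small $c$, Theorem 6 applies with $\kappa\le1/2$, so $(1-\kappa)^T\ge e^{-2\kappa T}$. Hence $T^\star\ge\log(1/\delta)/(2\kappa)$, which is the lower bound in (a). Theorem 7 shows that $T^\star$ is at least a constant multiple of each term in (b).

**Upper bound in (a).** Choose $\eta$ so that

$$\rho:=\eta K\sqrt{L/B}=(160\sqrt n)^{-1/(p-1)}.$$

Then $\rho\le1/\sqrt n$, which gives $\eta\le\epsilon^2/(LK^2)\le1/L$. Also $B/\eta=\epsilon^2\sqrt n/\rho$. Dividing (1) by $\eta T$ gives

$$\frac1T\sum_{t<T}G_t^2\le\frac{\epsilon^2}9+\frac{4\epsilon^2\sqrt n\log(e/\delta)}{\rho T}+\frac{\epsilon^2}4.$$

This is at most $\epsilon^2$ once $T\ge8\sqrt n\,(160\sqrt n)^{1/(p-1)}\log(e/\delta)$.

**Upper bound in (b).** With $C$ from (2), take $\eta=\epsilon^2/(4CLK^2)$. Then $1/\rho=4C\sqrt n$ and $B/\eta=4C\epsilon^2n$. Dividing (2) by $\eta T$ gives

$$\frac1T\sum_{t<T}G_t^2\le\frac{\epsilon^2}2+\frac{C\epsilon^2}T\Big(4Cn+\Big[\frac{4Cn}{\psi(\sqrt n)}+\frac{K^2}{\epsilon^2}\Big]\log(1/\delta)\Big).$$

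The additional condition is equivalent to $K^2/\epsilon^2\le n/\psi(\sqrt n)$, so the claimed number of iterations suffices. The condition holds for small $\epsilon$ because $\psi(\sqrt n)\le A\psi(1)n^{1/(2\theta)}=O(\epsilon^{-2/\theta})$ and $\theta>1$. ∎

**Remark 9.** The lower bounds concern the best iterate, so they apply to any post-processing that returns an iterate. The upper bounds concern the average, so they can be passed to the sampling step in Section 6 of Madden et al.

The restart scheme of Ghadimi and Lan (2013) uses order $\log(1/\delta)$ runs of length $n$. Under finite variance, Theorem 8 says that one long run does as well as this and no better, leaving aside the cost of validation. Under (O$_\psi$), one run saves a factor of order $\min\{\log(1/\delta),\psi(\sqrt n)\}$.

## 7. Unbounded Objectives

Boundedness can be relaxed up to a sharp threshold. Call the noise *uniformly integrable* if there is a function $\tau$ with $\tau(s)\to0$ as $s\to\infty$ such that

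$$\mathbb E_t\big[\|e_t\|\mathbf 1\{\|e_t\|>s\}\big]\le\tau(s)\qquad\text{for all }t\text{ and }s.$$

Both (M$_p$) and (O$_\psi$) imply this.

**Theorem 10.** *(a) Let $f$ be $L$-smooth with $(B,\gamma)$-growth, let the noise be uniformly integrable, and let $\epsilon>\gamma$. For every sufficiently small constant step-size $\eta>0$, there is $c>0$ such that*

$$P\Big(\frac1T\sum_{t<T}G_t^2>\epsilon^2\Big)\le e^{1-cT}\qquad\text{for all }T\ge1.$$

*(b) Let $\gamma>0$. There are a $\gamma$-Lipschitz, $L$-smooth function on $\mathbb R$ and a starting point with the following property. For every $T\ge1$, there is noise in the given class such that every rule with non-increasing step-sizes has*

$$P\Big(\min_{t\le T}G_t=\gamma\Big)\ge q/2.$$

*Here $q=\min\{1,(K/(\gamma T))^p\}$ under (M$_p$), and $q=e^{-\psi(\gamma T/K)}$ under (O$_\psi$).*

*Proof.* (a) For every $s$,

$$\mathbb E_t\min\{R_t,R_t^2\}\le\eta^2s^2L/B+\eta\sqrt{L/B}\,\tau(s).$$

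Let $r(\eta)$ be the infimum of the right side over $s$. Then $r(\eta)=o(\eta)$ as $\eta\to0$.

Put $\lambda=1-L\eta/2$. Since $\lambda G^2-\gamma G\ge\lambda G^2/2-\gamma^2/(2\lambda)$, Theorem 2(a) gives, with probability at least $1-\delta$,

$$\frac1T\sum_{t<T}G_t^2\le\frac{\gamma^2}{\lambda^2}+\frac{20Br(\eta)}{\lambda\eta}+\frac{2B\log(e/\delta)}{\lambda\eta T}.$$

For small $\eta$, the first two terms sum to less than $\epsilon^2$. Solving for $\delta$ proves the claim.

(b) Take the Huber function, equal to $Lx^2/2$ for $|x|\le\gamma/L$ and to $\gamma|x|-\gamma^2/(2L)$ elsewhere. Start at $x_0=\gamma/L$. Let $e_0=\pm\gamma T$ with probability $q/2$ each, let $e_0=0$ otherwise, and use no later noise. This noise lies in the stated class. On the event $e_0=\gamma T$, induction gives

$$x_t=x_0+\eta_0\gamma T-\gamma\sum_{s<t}\eta_s\ge x_0\qquad(1\le t\le T),$$

so every $G_t$ with $t\le T$ equals $\gamma$. ∎

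In part (b), $\log(1/q)=o(T)$, so the failure probability at an accuracy $\epsilon<\gamma$ cannot be exponentially small. For sub-Weibull noise, $T$ must be at least $(K/\gamma)\log(1/(2\delta))^\theta$. Thus the Lipschitz assumption of Madden et al. alone does not give linear dependence on $\log(1/\delta)$ when $\theta>1$.

Any sublinear modulus of continuity does give it. Suppose $|f(x)-f(y)|\le\mu(\|x-y\|)$, where $\mu$ is locally bounded and $\mu(r)=o(r)$ as $r\to\infty$. Then for every $\gamma>0$, the function $f$ has $(B,\gamma)$-growth for some finite $B$. So part (a) applies at every accuracy. Linear regression with the Cauchy loss $\log(1+r^2)$ is an unbounded example.

## 8. Conclusions

How much noise unclipped SGD tolerates depends on how the objective grows. On bounded smooth objectives, any moment of order $p>1$ gives a cost linear in $\log(1/\delta)$. For small $\epsilon$, we found the order of that cost for all $p\in(1,2]$ and all admissible tails, including sub-Weibull tails with $\theta>1$. A single sine neuron shows that no rule choosing the step-size from the past can improve it.

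We have not determined the sharp cost for sub-exponential and lighter tails, or the joint dependence on the range and the initial gap. We also do not know whether the lower bounds hold for one i.i.d. noise law fixed before the step-size rule is chosen.
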